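# Pairing and Reservation Improve on Greedy for Online Scheduling of Batched Tasks in Cloud HPC Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**—A cloud data center must place arriving tasks on heterogeneous servers so as to maximize its gain, the value earned less execution and launching costs. Yang and Shen showed that greedy allocation is $\frac1{1+\kappa}$-competitive, where $\kappa$ is the largest ratio of launching cost to gain. We improve this guarantee in their model, in which gains are positive and every server type is in sufficient supply. Let $W$ be the number of server types that are maximal in capacity and launching cost. We give a randomized algorithm with competitive ratio
$$R(\kappa,m)=\frac{1}{1+\frac{\kappa m}{\kappa+m}},\qquad m=W+O(\sqrt W),$$
against an oblivious adversary. This ratio exceeds $\frac1{1+\kappa}$ in every data center and stays above $\frac1{1+m}$ however large $\kappa$ is. If the maximal types have equal launching costs, we achieve $m=W+1$. For $W=1$ this gives $\frac{\kappa+2}{3\kappa+2}>\frac13$, and we also obtain the deterministic ratio $\min\{\frac{\kappa+2}{3\kappa+2},\frac{2}{1+\sqrt{1+4\kappa}}\}$. When the number of resources is unrestricted, the equal-cost ratio and the deterministic ratio are optimal, the general ratio is optimal up to a factor $1-O(1/\sqrt W)$, and no deterministic algorithm improves on greedy for $W\ge2$. None of our algorithms needs to know $\kappa$.

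**Index Terms**—task scheduling, online algorithm, competitive ratio, randomization, launching cost

## 1 Introduction

The operator of a high-performance computing (HPC) cloud is paid for completing tasks, and pays for running them and for launching servers. Tasks that share a server also share its launching cost. However, the server that best suits a task on its own may leave no room for later tasks. An online scheduler must choose between immediate gain and possible sharing without seeing the future.

Yang and Shen [1] formalized this as Online Scheduling for Gain Maximization (OSGM). Their scheduler orders each batch by deep reinforcement learning (DRL) and then allocates greedily. Their main theorem gives the competitive ratio $\frac1{1+\kappa}$, the best guarantee we know of for the problem. This ratio can be attained without ever sharing a server, and it tends to zero as launching costs grow relative to gains.

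We show that a controlled amount of sharing gives a better guarantee. The relevant parameter is the number $W$ of maximal server types, defined in Section 3.1. It equals 1 whenever one type has both the largest capacity and the largest launching cost, no matter how many other types exist. Write
$$R(\kappa,m)=\frac{\kappa+m}{\kappa+m+\kappa m},\qquad D(\kappa)=\min\Big\{\frac{\kappa+2}{3\kappa+2},\ \frac{2}{1+\sqrt{1+4\kappa}}\Big\}.$$
Our contributions assume positive gains, sufficient supply of each type and, for randomized algorithms, an oblivious adversary.

- For every data center, we give a randomized algorithm with ratio $R(\kappa,m)>\frac1{1+\kappa}$, where $m=(3+\sqrt{W+4})^2$ (Theorem 8).
- When the maximal types have equal launching costs, and in particular when $W=1$, we achieve $R(\kappa,W+1)$ (Theorem 4).
- For $W=1$, we give a deterministic algorithm with ratio $D(\kappa)>\frac1{1+\kappa}$. This ratio has order $1/\sqrt\kappa$ for large $\kappa$ (Theorem 5).
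- Using instances with many resources, we show that no algorithm beats $R(\kappa,W+1)$. No deterministic algorithm beats $D(\kappa)$ for $W=1$, or $\frac1{1+\kappa}$ for $W\ge2$ (Theorem 1).

Section 2 reviews earlier work. Section 3 states the problem and proves its online hardness. Section 4 explains the framework, Section 5 gives the algorithms, and Section 6 analyzes them. Section 7 concludes.

## 2 Related Work

The relevant literature falls into two groups: scheduling with launching costs, and the packing and matching results whose ideas we use.

In the first group, Zheng et al. [2] maximize profit on rented servers, without execution costs. Yang and Shen [1] include execution costs, prove the ratio $\frac1{1+\kappa}$, and argue that it improves the guarantee of [2]. Online scheduling with startup costs [3] and busy-time scheduling on heterogeneous machines [4] minimize cost. Their ratios do not transfer to an objective of the form value minus cost.

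In the second group, the number of servers saved by sharing corresponds to the number of unused colors or bins [5], [6]. Demange et al. [6] show that First Fit obtains half of the optimal saving, and Hassin and Monnot [7] give an offline $\frac12$-approximation for a weighted partition problem. The case $W=1$ of our Lemma 3 is this known factor $\frac12$. For larger $W$, we split the credit for a pair between its members and compare runs with and without one task, following the analysis of Ranking by Devanur et al. [8]. Our general algorithm rounds a fractional matching online, an approach used for general vertex arrivals by Gamlath et al. [9].

Our hard instances reveal a hidden color only after the algorithm has acted, as in lower bounds for online coloring [10], [11]. We encode conflicts by demands $1$ and $1/n$, as Azar et al. [12] and Li et al. [13] do for vector bin packing. The new ingredients here are the treatment of competing server types and the balance between savings and type-dependent gains.

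## 3 System Model and Problem Formulation

### 3.1 System Model

The data center has finitely many server types, known to the scheduler. Type $j$ has a capacity vector $a_j$ and a launching cost $c_j>0$. Task $i$ has a demand vector $r_i$. A set of tasks *fits* on type $j$ if its total demand is at most $a_j$ in every resource. Every task fits on at least one type.

Let $g_{i,j}$ be the value of task $i$ on type $j$, less its execution cost and less $c_j$. The task contributes $g_{i,j}$ if it launches a server of type $j$, and $g_{i,j}+c_j$ if it joins a running one. As in [1], all $g_{i,j}$ are positive, and
$$\kappa=\max_{i,j}\ c_j/g_{i,j}.$$
Our algorithms allow any dependence of $g_{i,j}$ on deadlines, speeds and workloads.

We also adopt the assumption of [1] that enough servers are available. We take it to mean that a fresh server of any type can always be launched. The theorem of [1] needs this reading. Indeed, take just two servers, each able to hold one task, with tiny launching costs. Let the first task have gains $(2,1)$ on them and the second $(X,1)$. Greedy earns 3 and the optimum earns $X+1$, although $\kappa$ is close to 0.

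Type $k$ *dominates* type $j$ if $a_k\ge a_j$ and $c_k\ge c_j$. Let $\mathcal K$ be the set of maximal types in this order, keeping one representative when capacities and costs coincide. Put $W=|\mathcal K|$.

If launching cost increases with capacity, as in [1], then $W$ counts the Pareto-maximal capacity vectors. In that case $W=1$ for every single-resource system, and for both test environments described in [1].

### 3.2 Problem Formulation

A total of $N$ tasks arrive in batches. On the arrival of a batch, its demands and gains are revealed and its tasks must be assigned irrevocably. The goal is to maximize
$$\sum_{\text{servers}}\Big(\sum_{i\in B}g_{i,j}+(|B|-1)c_j\Big),\tag{1}$$
where $j$ is the type of a launched server and $B$ is its task set, which must fit on $j$. This is the integer program of [1], written server by server.

An algorithm is *$\rho$-competitive* if $\mathbb E[ALG]\ge\rho\cdot OPT$ for every input, where $OPT$ is the offline optimum. The input does not depend on the algorithm's random choices.

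For a task $i$, let $\mathcal K_i\neq\emptyset$ be the set of maximal types on which it fits, and define
$$g_i=\max\{g_{i,j}: i\text{ fits on }j\},\qquad \alpha_i=\min_{k\in\mathcal K_i}\frac{g_{i,k}}{c_k}\ \ge\ \frac1\kappa .$$
To run task $i$ *solo* means to launch a new server for it that attains $g_i$.

### 3.3 Problem Hardness

**Theorem 1.** *Fix $\kappa>0$ and $W\ge1$. In each case below, let $\rho$ exceed the stated value. Then there is a data center with $W$ maximal types and equal launching costs on which no algorithm of the stated kind is $\rho$-competitive for inputs with parameter $\kappa$.*

*(a) Randomized algorithms: $R(\kappa,W+1)$.*

*(b) Deterministic algorithms, $W\ge2$: $\frac1{1+\kappa}$.*

*(c) Deterministic algorithms, $W=1$: $D(\kappa)$.*

*The number of resources and of non-maximal types may depend on $\rho$.*

*Proof:* There are up to $n$ tasks, one per batch. Task $t$ has a label $\varphi_t$ from a finite set $\Phi$. Each type $j$ *accepts* a prescribed set of labels at each step $t$. We use two kinds of resources, and all demands not mentioned are zero.

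- Resource $(t,\psi)$, for $\psi\in\Phi$. Task $t$ demands 1. Every later task demands $1/n$ if $\psi=\varphi_t$. The capacity of type $j$ is 2 if it accepts $\psi$ at step $t$, and 1 otherwise.
- Resource $(s,t)$, for steps $s<t$. Tasks $s$ and $t$ demand 1. Every task after $t$ demands $1/n$ if $\varphi_s\ne\varphi_t$. All capacities are 2.

The demands of size $1/n$ on any resource sum to less than 1. Hence a set $S$ respects the resources of the first kind on type $j$ exactly when $j$ accepts $\varphi_t$ at step $t$ for every $t\in S$ except its last task. It respects those of the second kind exactly when all its tasks except the last have a common label. The demand of task $t$ depends only on $\varphi_1,\dots,\varphi_{t-1}$.

All launching costs are 1. Every task has gain $\alpha=1/\kappa$ on the maximal types, called *large*, and gain $\gamma\ge\alpha$ on the other types, called *small*.

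For (a) and (b), use both kinds of resources and let $\Phi=[W]\times[H]$ with $H\ge2$. At every step, large type $k\in[W]$ accepts $\{k\}\times[H]$, and small type $\varphi\in\Phi$ accepts $\{\varphi\}$. The large types are precisely the maximal ones. Using one small server for each label gives
$$OPT\ge n(\gamma+1)-WH.\tag{2}$$
A running server can receive another task only if it is *extendable*, meaning that its tasks have a common label which its type accepts.

(a) Let $\gamma=\alpha+\frac1{W+1}$, and choose the labels independently and uniformly. By averaging over the algorithm's random choices, it suffices to bound the expected gain of a deterministic algorithm.

The label $\varphi_t$ is independent of where task $t$ is placed. After the placement, its server is therefore extendable with conditional probability $1/W$ if $t$ launched a large server, and $1/(WH)$ otherwise.

Let $L$ be the expected number of large servers launched. Let $J_\ell$ and $J_s$ be the expected numbers of tasks joining large and small servers. Charge each join to the preceding placement on the same server. This gives
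$$J_\ell\le \frac LW+\frac n{WH},\qquad J_s\le\frac n{WH}.$$
The expected gain is thus
$$\gamma n-\frac{L+J_\ell}{W+1}+J_\ell+J_s=\gamma n+\frac{WJ_\ell-L}{W+1}+J_s\le\gamma n+\frac{2n}H .$$
Take $n=H^2$ and let $H\to\infty$. By (2), the resulting bound on the ratio tends to $\gamma/(\gamma+1)=R(\kappa,W+1)$.

(b) Let $\gamma=\alpha$ and $H=2$. After task $t$ is placed, choose a label $\varphi_t$ that its server does not accept. Such a label exists because $W\ge2$. No server is ever extendable, so the algorithm earns $n\alpha$. By (2), the bound on the ratio tends to $\alpha/(\alpha+1)=\frac1{1+\kappa}$ as $n\to\infty$.

(c) The bound $\frac{\kappa+2}{3\kappa+2}$ follows from (a). For the other bound, use only resources of the first kind, with $\Phi=\{0,1\}$. One large type accepts both labels. For each $x\in\{0,1\}^n$, a small type $x$ accepts $x_t$ at step $t$. Let $\gamma>\alpha$ be the positive root of $\gamma^2=\alpha(\gamma+1)$, so that
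$$\frac{\gamma}{\gamma+1}=\frac\alpha\gamma=\frac2{1+\sqrt{1+4\kappa}}.$$
Whenever task $t$ launches a small server of type $x$, set $\varphi_t=1-x_t$. That server can receive no further task. On the other hand, the first $t$ tasks always fit together on some small type, with total gain $(t-1)(\gamma+1)+\gamma$.

If task $t$ launches a large server, end the input. The ratio is then at most
$$\frac{(t-1)\gamma+\alpha}{(t-1)(\gamma+1)+\gamma}=\frac\gamma{\gamma+1}.$$
If this never happens, the ratio is at most $\frac{n\gamma}{n(\gamma+1)-1}$, which tends to the same value. □

The bounds also hold when launching costs are proportional to total capacity. Add an unused resource of capacity $C$ to every type, scale the costs so that large types cost 1, and keep each $g_{i,j}$ fixed. Then $W$ and $\kappa$ are unchanged, and the gain of every schedule changes by an amount that vanishes as $C\to\infty$.

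## 4 Framework of Two-Stage Scheduling

We keep the division in [1] between task sequencing and task allocation, and replace the allocation stage. From now on, "earlier" and "later" refer to the processing order.

Any sequencer may order the tasks within a batch, including a learned one. For randomized allocation, it must not observe the allocator's random choices, either directly or through server states. It may instead observe an independently simulated run.

The allocation stage gives each task one of three roles. The task may run solo. It may *host*, by launching a server of a maximal type that then *waits* for a partner. Or it may *join* a waiting server, which then stops waiting. Hosting can reduce the immediate gain, while each join saves one launching cost.

Some sacrifice of immediate gain is necessary, even when $W=1$. Consider $n$ unit tasks and one resource. A small type has capacity 1, cost $1/n$ and gain $1/\kappa+\delta$. A large type has capacity $n$, cost 1 and gain $1/\kappa$. Greedy launches $n$ small servers, whereas one large server earns $n(1/\kappa+1)-1$. The ratio of greedy therefore tends to $\frac1{1+\kappa}$ as $n\to\infty$ and $\delta\to0$.

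## 5 Algorithm Description

For a parameter $m$ specified below, define
$$A_i=\alpha_i+\frac1m,\qquad \rho_i=\frac{A_i}{1+A_i}.$$
Then
$$\rho_i=(1-\rho_i)A_i,\qquad \rho_i\ge R(\kappa,m).\tag{3}$$
These quantities depend only on task $i$ and the data center, so $\kappa$ need not be known.

### 5.1 Task Allocation by Pairing

Suppose that all maximal types have the same launching cost $c$, and let $m=W+1$. We use one of two admission rules.

- **Rule R.** Draw a single uniform $Z\in[0,1]$ before the first batch. Admit task $i$ if $Z>\rho_i$.
- **Rule D**, for $W=1$. Admit task $i$ if $g_i\le\theta_i c$, where
$$\theta_i=\min\Big\{\alpha_i+\tfrac12,\ \tfrac12\Big(\alpha_i+\sqrt{\alpha_i^2+4\alpha_i}\Big)\Big\}.$$

**Algorithm 1: Pairing.** For each task $i$:

1. If $i$ is not admitted, run it solo.
2. Otherwise, if it can be added to a waiting server, join the earliest launched such server.
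3. Otherwise, host on a type $k_i$ drawn independently and uniformly from $\mathcal K_i$.

With Rule D, the algorithm is deterministic.

### 5.2 Task Allocation by Reservation

For arbitrary launching costs, set
$$\sigma=2+\sqrt{W+4},\quad \varepsilon=\frac1\sigma,\quad \eta=\frac1{\sigma+1},\quad m=(\sigma+1)^2,\quad\lambda=\frac1m,\quad \mu=\frac{\sigma(\sigma+1)}W .$$
Since $W=\sigma(\sigma-4)$, we have
$$\lambda=\eta^2,\qquad W\mu\lambda=1-\eta,\qquad \frac{(1-\eta)(1-2\varepsilon)}{1+2/(\varepsilon W)}=\frac1\mu .\tag{4}$$

Each task $i$ first computes its hosting probabilities. For $k\in\mathcal K_i$, let
$$p_k(\tau)=\mu\max\{0,\ A_i-\tau g_i/c_k\}.$$
Let $\tau_i$ be the smallest $\tau\in[(\alpha_i+\eta\lambda)/A_i,\,1]$ for which $\sum_kp_k(\tau)\le1-\eta$. It exists because $g_i/c_k\ge\alpha_i$ implies $p_k(1)\le\mu\lambda$.

Put $q_{i,k}=(1-\rho_i)p_k(\tau_i)$ for $k\in\mathcal K_i$, and $q_{i,k}=0$ otherwise. These numbers sum to at most 1. Choose disjoint intervals $I_{i,k}\subseteq[0,1]$ of lengths $q_{i,k}$.

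**Algorithm 2: Reservation.** For each task $v$:

1. Draw an independent uniform *ticket* $U_v\in[0,1]$. The *plan* of $v$ is to host on type $k$ if $U_v\in I_{v,k}$, and to run solo if $U_v$ lies in none of these intervals.
2. List the pairs $(u,k)$ such that $u$ is earlier than $v$, both $q_{u,k}$ and $q_{v,k}$ are positive, and $\{u,v\}$ fits on $k$. Sort them by nonincreasing $c_k$, with a fixed rule for ties.
3. Scan the list, reserving the still unreserved part of each $I_{u,k}$ from left to right. Stop when $v$ has reserved total length $\varepsilon$ or the list ends.
4. Call a reserved interval $J\subseteq I_{u,k}$ *hit* if $U_u\in J$. If a reservation of $v$ is hit and the corresponding task $u$ followed its plan, join the server of one such $u$. Otherwise, follow the plan of $v$.

The reservations do not depend on any ticket. Reservations on the same task $u$ are disjoint, so at most one task joins $u$. The schedule is therefore feasible.

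## 6 Algorithm Analysis

### 6.1 Competitive Ratio Analysis

#### 6.1.1 Basic idea

Fix an optimal schedule, and call the task sets of its servers *blocks*. For each block $B$, choose a maximal type $k(B)$ dominating its server. Every subset of $B$ fits on $k(B)$.

The optimum saves a launching cost for all but one task of each block. It suffices to recover a fraction of each solo gain and of each such saving.

**Lemma 2.** *Suppose that there are numbers $\beta_i\ge\rho\ge0$ and a task $i_B$ in each block such that*
$$\mathbb E[ALG]\ge\sum_B\Big(\sum_{i\in B}\beta_ig_i+c_{k(B)}\sum_{i\in B\setminus\{i_B\}}\beta_i\Big).$$
*Then $\mathbb E[ALG]\ge\rho\cdot OPT$.*

*Proof:* By (1), block $B$ contributes at most $\sum_{i\in B}g_i+(|B|-1)c_{k(B)}$ to $OPT$. □

#### 6.1.2 Proof for pairing

**Lemma 3.** *Fix the set $P$ of admitted tasks. The expected number of joins in Algorithm 1 is at least*
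$$\frac1{W+1}\sum_B\max\{0,|B\cap P|-1\}.$$

*Proof:* Draw the types $k_u$ for all $u\in P$ in advance. For each join, give credit 1 to the joining task and credit $W$ to the host. Let $Y_u$ be the credit of $u$. The total credit is $W+1$ times the number of joins.

Fix a block $B$. For $u\in B\cap P$, let $L_u$ indicate that $u$ is the last task of $B$ that hosts. Since $\sum_uL_u\le1$, it suffices to prove
$$\mathbb E[Y_u+L_u]\ge1.\tag{5}$$

Condition on all draws except $k_u$. They determine whether $u$ joins or hosts. If it joins, then $Y_u=1$ and (5) holds.

Suppose that $u$ hosts. Define the *reference run* by making its server unavailable to all later tasks. This run does not depend on $k_u$. If nobody joins $u$ in the actual run, then every other task acts as in the reference run. This follows by induction over the tasks: removing a server that is not selected does not change the earliest suitable server. There are two cases.

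*Case 1: some task $v\in B$ later than $u$ hosts in the reference run.* With probability at least $1/W$, we have $k_u=k(B)$. In that event somebody must join $u$. Otherwise $v$ would also host in the actual run, although it could be added to the waiting server of $u$. Hence the conditional expectation of $Y_u$ is at least 1.

*Case 2: there is no such task.* For every value of $k_u$, either somebody joins $u$ and $Y_u=W\ge1$, or the two runs agree and $L_u=1$.

This proves (5). Summing over the tasks and then over the blocks proves the lemma. □

**Theorem 4.** *If all maximal types have the same launching cost, Algorithm 1 with Rule R is $R(\kappa,W+1)$-competitive.*

*Proof:* Task $i$ runs solo with probability $\rho_i$. Otherwise it earns at least $\alpha_ic$, plus $c$ if it joins.

Let $i_B$ minimize $\rho_i$ in $B$. The set $B\cap P$ is nonempty exactly when $i_B$ is admitted. Therefore
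$$\mathbb E\max\{0,|B\cap P|-1\}=\sum_{i\in B\setminus\{i_B\}}(1-\rho_i).$$
Applying Lemma 3 conditionally on $Z$ gives
$$\mathbb E[ALG]\ge\sum_i\big(\rho_ig_i+(1-\rho_i)\alpha_ic\big)+\frac c{W+1}\sum_B\sum_{i\in B\setminus\{i_B\}}(1-\rho_i).$$
By (3), $(1-\rho_i)(\alpha_i+\frac1{W+1})=\rho_i$. Now apply Lemma 2 with $\beta_i=\rho_i$. □

**Theorem 5.** *If $W=1$, Algorithm 1 with Rule D is deterministic and $D(\kappa)$-competitive.*

*Proof:* Put $\beta_i=\theta_i/(1+\theta_i)$. This increases with $\alpha_i$ and equals $D(\kappa)$ at $\alpha_i=1/\kappa$, so $\beta_i\ge D(\kappa)$. The definition of $\theta_i$ gives $\theta_i\le\alpha_i+\frac12$ and $\theta_i^2\le\alpha_i(1+\theta_i)$. The latter says that $\alpha_i\ge\beta_i\theta_i$.

Divide the saving $c$ of each join equally between the two tasks involved. Each task then falls into one of three classes.

- A solo task receives $g_i>\theta_ic$, and hence at least $\beta_i(g_i+c)$.
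- A paired task receives $(\alpha_i+\frac12)c\ge\theta_ic=\beta_i(\theta_ic+c)\ge\beta_i(g_i+c)$.
- A host that is never joined receives $\alpha_ic\ge\beta_i\theta_ic\ge\beta_ig_i$.

A block contains at most one task of the third class, since the later of two such tasks could have joined the earlier. Take that task as $i_B$ if it exists, and take any task of $B$ otherwise. Lemma 2 completes the proof. □

#### 6.1.3 Proof for reservation

We now use the parameters of Section 5.2. The expected gain of task $i$ under its plan is
$$G_i=g_i-\sum_{k\in\mathcal K_i}q_{i,k}(g_i-g_{i,k}).$$

**Lemma 6.** *For every task $i$ and every $k\in\mathcal K_i$:*

*(a) $q_{i,k}\le2/W$.*

*(b) If $q_{i,k}>0$, then $g_i-g_{i,k}\le\eta c_k$.*

*(c) $G_i\ge\rho_ig_i$, and $G_i+q_{i,k}c_k/\mu\ge\rho_i(g_i+c_k)$.*

*Proof:* Drop the index $i$. Write $x_k=g/c_k\ge\alpha$, $p_k=p_k(\tau)$ and $\tau_0=(\alpha+\eta\lambda)/A$. Note that $A=\alpha+\lambda$ and $\alpha/A\le\tau_0\le\tau\le1$. The loss from hosting on type $k$ satisfies
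$$g-g_{i,k}\le(x_k-\alpha)c_k=g(1-\alpha/x_k).\tag{6}$$

(a) By (4), $q_k\le p_k\le\mu(A-\alpha^2/A)\le2\mu\lambda\le2/W$.

(b) If $p_k>0$, then $x_k<A/\tau_0$. Since $2-\eta\le1/\eta$,
$$x_k-\alpha<\frac{A^2}{\alpha+\eta\lambda}-\alpha=\lambda\,\frac{(2-\eta)\alpha+\lambda}{\alpha+\eta\lambda}\le\frac\lambda\eta=\eta .$$
Now use (6).

(c) We first show that
$$\sum_kp_k(1-\alpha/x_k)\le1-\tau.\tag{7}$$

Suppose that $\tau=\tau_0$. When $p_k>0$, the arithmetic–geometric mean inequality and $\alpha/A\le\tau\le1$ give
$$p_k\Big(1-\frac\alpha{x_k}\Big)=\mu\Big(A+\tau\alpha-\tau x_k-\frac{A\alpha}{x_k}\Big)\le\mu\big(\sqrt A-\sqrt{\tau\alpha}\big)^2\le\frac{\mu\lambda^2}A .$$
There are at most $W$ terms. Their sum is at most $(1-\eta)\lambda/A=1-\tau_0$, as required.

Suppose that $\tau>\tau_0$. By continuity and minimality, $\sum_kp_k=1-\eta=W\mu\lambda$. The function $h(p)=p/(A-p/\mu)$ is convex on $[0,\mu A)$, and $p_k/x_k=\tau h(p_k)$ for every $k$. Pad the list of the $p_k$ with zeros to length $W$. Jensen's inequality gives
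$$\sum_k\frac{p_k\alpha}{x_k}\ge\alpha\tau W h(\mu\lambda)=\tau(1-\eta).$$
The left side of (7) is thus at most $(1-\eta)(1-\tau)$, which proves (7).

Combining (6) and (7) yields $G\ge\rho g+(1-\rho)\tau g\ge\rho g$. Also, $q_kc_k/\mu\ge(1-\rho)(Ac_k-\tau g)$. Adding these bounds and using (3) gives
$$G+q_kc_k/\mu\ge\rho g+(1-\rho)Ac_k=\rho(g+c_k).\qquad\square$$

Give a reservation $J\subseteq I_{u,k}$ the *weight* $|J|c_k$. Let $V$ be the total weight of all reservations, which is a deterministic quantity. For a block $B$, let $B'=\{i\in B:q_{i,k(B)}>0\}$. Let $i_B$ be the last task of $B'$, or any task of $B$ if $B'$ is empty.

**Lemma 7.** *Algorithm 2 satisfies*
$$\mathbb E[ALG]\ge\sum_iG_i+\frac1\mu\sum_B\sum_{u\in B\setminus\{i_B\}}q_{u,k(B)}\,c_{k(B)} .$$

*Proof:* We first bound the gain from below in terms of $V$. The plan of $v$ never earns more than $g_v$. If $v$ instead joins a server of type $k$, then $q_{v,k}>0$. By Lemma 6(b), it earns
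$$g_{v,k}+c_k\ge g_v+(1-\eta)c_k.$$
Each join on type $k$ therefore adds at least $(1-\eta)c_k$ to the planned gain.

Consider a reservation $J\subseteq I_{u,k}$ made by $v$. Task $v$ joins through this reservation whenever the following three events occur:

1. $U_u\in J$.
2. No reservation made by $u$ is hit.
3. No reservation made by $v$ on a task other than $u$ is hit.

Events 2 and 3 depend only on tickets other than $U_u$. Each fails with probability at most $\varepsilon$, by a union bound. All three therefore occur with probability at least $(1-2\varepsilon)|J|$. Summing over the reservations gives
$$\mathbb E[ALG]\ge\sum_iG_i+(1-\eta)(1-2\varepsilon)V.\tag{8}$$

Next we bound $V$ from below. Let $u\in B'\setminus\{i_B\}$, let $v$ be its successor in $B'$, and put $k=k(B)$. The pair $(u,k)$ is on the list of $v$. After $v$ is processed, at least one of the following holds.

- All of $I_{u,k}$ is reserved. Then $q_{u,k}c_k$ is at most the weight of the reservations *on* $u$.
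- Task $v$ has reserved length $\varepsilon$, entirely on types of cost at least $c_k$. By Lemma 6(a), $q_{u,k}c_k$ is then at most $2/(\varepsilon W)$ times the weight of the reservations made *by* $v$.

Each task occurs at most once as $u$ and at most once as $v$. Tasks in $B\setminus B'$ contribute zero to the sum below. Hence
$$\sum_B\sum_{u\in B\setminus\{i_B\}}q_{u,k(B)}c_{k(B)}\le\Big(1+\frac2{\varepsilon W}\Big)V.$$
Together with (8) and (4), this proves the lemma. □

**Theorem 8.** *For arbitrary capacities and launching costs, Algorithm 2 is $R(\kappa,m)$-competitive with $m=(3+\sqrt{W+4})^2$.*

*Proof:* Substitute Lemma 6(c) into Lemma 7. Each task $i\in B\setminus\{i_B\}$ accounts for at least $\rho_i(g_i+c_{k(B)})$. The task $i_B$ accounts for at least $\rho_{i_B}g_{i_B}$. The theorem follows from (3) and Lemma 2. □

#### 6.1.4 Comparison with state-of-the-art algorithms

For every $\kappa>0$ and finite $m$,
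$$\frac1{R(\kappa,m)}-1=\frac{\kappa m}{\kappa+m}<\min\{\kappa,m\}.$$
Theorem 8 thus strictly improves the guarantee of [1] in every data center. As $\kappa\to\infty$, its ratio tends to $\frac1{1+m}$, while that of [1] tends to zero. The deterministic improvement is also strict, because $\theta_i>\alpha_i$.

By Theorem 1, the ratios of Theorems 4 and 5 are optimal for their classes of data centers, for every $\kappa$. For arbitrary launching costs,
$$\frac{R(\kappa,m)}{R(\kappa,W+1)}\ge\frac{W+1}m=1-O(1/\sqrt W).$$
Theorem 8 is therefore asymptotically optimal in $W$, uniformly in $\kappa$.

The table shows the guarantees for $W=1$.

| $\kappa$ | Greedy [1] | Deterministic (Theorem 5) | Randomized (Theorem 4) |
|---|---|---|---|
| 1 | 0.500 | 0.600 | 0.600 |
| 2 | 0.333 | 0.500 | 0.500 |
| 10 | 0.091 | 0.270 | 0.375 |
| 100 | 0.010 | 0.095 | 0.338 |

### 6.2 Time Complexity Analysis

Let there be $T$ types and $d$ resources, and count real arithmetic operations. Computing $g_i$ and $\alpha_i$ takes $O(Td)$ time. Algorithm 1 examines at most $N$ waiting servers, so it takes $O((T+N)d)$ time per task.

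Algorithm 2 finds $\tau_i$ by sorting the at most $W$ breakpoints of a piecewise linear function. It then scans at most $NW$ pairs, grouped by type in cost order, and keeps one pointer into each interval. It takes $O(Td+W\log W+NWd)$ time per task.

## 7 Conclusion

With positive gains and sufficient supply of each server type, randomized allocation improves the ratio $\frac1{1+\kappa}$ for OSGM in every data center, and its guarantee does not vanish as $\kappa$ grows. For an unrestricted number of resources, we determined the optimal deterministic ratio for every $W$. We also determined the optimal randomized ratio when the maximal types have equal launching costs.

Two questions remain open. For $W\ge2$ and unequal launching costs, our randomized bounds agree only asymptotically in $W$. Also, our hard instances use many resources, so better ratios may be possible with few. Our results concern worst-case guarantees, and we have not evaluated the algorithms on workload traces.
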